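# DIRECTIONAL LOG-DENSITY ESTIMATION: THE MINIMAX RATE BY REFLECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Huh, Kim, Koo and Park (2004). For densities on $S^{p-1}$ whose logarithms lie in a Sobolev ball of order $\nu>(p-1)/2$, maximum likelihood with spherical harmonics of degree up to $m\asymp n^{1/(2\nu+p-1)}$ attains the minimax Kullback-Leibler rate $n^{-2\nu/(2\nu+p-1)}$ in probability. The upper bound rests on one identity: with probability tending to one, the estimator minimizes a sum of two divergences, one of which is its own loss. The lower bound uses a ratio of volumes and the Cauchy-Schwarz inequality.

*AMS subject classifications.* Primary 62G07; Secondary 62G20, 62H11.

*Keywords.* Exponential family, Kullback-Leibler divergence, minimax rate, reflection, spherical harmonics.

## 1. INTRODUCTION

Density estimation by exponential families of growing dimension was studied by Crain (1974), and rates of convergence were found by Stone (1990) and Barron and Sheu (1991). On the sphere, the natural families are those of Beran (1979), which contain the von Mises-Fisher and Bingham distributions. Huh *et al.* (2004) showed that the maximum likelihood estimator (MLE) in these families is rate minimax in Kullback-Leibler (KL) divergence, when the log-density lies in a Sobolev ball of order $\nu>(p-1)/2$. More recently, Klopp and Noskov (2026) treat a penalized estimator on manifolds, over sieves of bounded log-densities.

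The difficulty with the unrestricted MLE is that its logarithm has no bound in advance. The usual proofs therefore locate the estimator first. Barron and Sheu (1991) and Huh *et al.* (2004) solve the moment equations locally, once for the information projection of the true density and once for the MLE, and bound both solutions in the supremum norm. The shortest earlier route that we know is the concavity argument, presented in general form by Huang (2001). It establishes two-sided quadratic bounds in a neighborhood, compares them with the random error on the boundary, and traps the maximizer inside. The resulting $L^2$ bound must then be converted into a KL bound. Ostrovskii and Bach (2018) localize related estimators by self-concordance.

The proof given here does not locate the estimator. Add to the true density $f$ the harmonic polynomial $Z$ for which $f+Z$ has the sample moments, and reflect $f$ through $f+Z$ to obtain $f+2Z$. If this function is nonnegative, then maximizing the likelihood over densities $h$ in the model is the same as minimizing
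$$D(f\|h)+D(f+2Z\|h).$$
Both terms are nonnegative, so the loss of the MLE is at most the value of this sum at any member of the model. The upper bound thus needs no information projection, no quadratic lower bound on the divergence, and no supremum norm bound on the MLE.

We do not know of an earlier use of this reflection, but it has classical relatives. A sum of two divergences is expressed through a midpoint in the parallelogram identity of Csiszár (1975). A positive table with the observed sufficient statistics certifies the existence of the MLE in Haberman (1974). Dymetman (2026) derives many structural facts about exponential families from linearity and the nonnegativity of $D$. Our estimates for spherical harmonics are the standard ones, also used by Huh *et al.* (2004).

For the lower bound we apply known ideas in place of the hypercube, packing lemma and Fano inequality of Huh *et al.* (2004). The uniform prior on a ball and the volume ratio are as in Duchi and Wainwright (2013); see also Chen *et al.* (2016). The change of measure is the order two case of the Hölder bound of Esposito *et al.* (2023), restated in Esposito (2026). Both steps are proved below.

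The paper is arranged as follows. Section 2 describes the model and lists the facts about spherical harmonics that are needed. Section 3 states the reflection inequality and the upper and lower bounds. Section 4 gives the proofs.

## 2. SPHERICAL EXPONENTIAL FAMILY MODEL

Let $p\ge2$. Integrals, densities and $L^q$ norms on $S^{p-1}$ refer to the uniform probability measure. For positive sequences, $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity.

We use the following textbook facts (Müller, 1998). The space $L^2(S^{p-1})$ is the orthogonal sum of the spaces $\mathcal E_\ell$ of spherical harmonics of degree $\ell\ge0$, with Laplace-Beltrami eigenvalues $\lambda_\ell=\ell(\ell+p-2)$. The space $\mathcal E_0$ consists of the constants, and $\dim\mathcal E_\ell\asymp\ell^{p-2}$ for $\ell\geq1$. A real orthonormal basis $\{Y_{\ell k}\}_k$ of $\mathcal E_\ell$ satisfies the addition formula
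$$\sum_kY_{\ell k}(\omega)^2=\dim\mathcal E_\ell,\qquad\omega\in S^{p-1}.\tag{2.1}$$

For $m\ge1$, put
$$\mathcal S_m=\mathcal E_1\oplus\cdots\oplus\mathcal E_m,\qquad K=\dim\mathcal S_m\asymp m^{p-1}.$$
Every member of $\mathcal S_m$ has integral zero. The Sobolev norm of $g=\sum g_{\ell k}Y_{\ell k}$ is given by $\|g\|_{H^\nu}^2=\sum(1+\lambda_\ell)^\nu g_{\ell k}^2$. By (2.1) and the Cauchy-Schwarz inequality,
$$\|s\|_\infty\le\sqrt K\,\|s\|_2\quad(s\in\mathcal S_m),\qquad\|g\|_\infty\le C_\nu\|g\|_{H^\nu},\tag{2.2}$$
where $C_\nu^2=\sum_\ell(1+\lambda_\ell)^{-\nu}\dim\mathcal E_\ell$ is finite for $\nu>(p-1)/2$.

### 2.1. Likelihood estimation

The model consists of the densities
$$f_s=\exp\{s-\psi(s)\},\qquad\psi(s)=\log\int e^s,\qquad s\in\mathcal S_m.$$
Let $X_1,\dots,X_n$ be independent with density $f$, and let $\mathcal L(s)=\sum_j\log f_s(X_j)$. The MLE $f_{\rm ml}$ is the density $f_s$ for which $s$ maximizes $\mathcal L$ over all of $\mathcal S_m$. There is at most one maximizer. Indeed, distinct $s,s'\in\mathcal S_m$ do not differ by a constant, so the Cauchy-Schwarz inequality gives $\psi((s+s')/2)<\{\psi(s)+\psi(s')\}/2$.

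Collect the errors of the sample moments in the function
$$Z=\sum_{\ell=1}^m\sum_k\Big\{\frac1n\sum_{j=1}^nY_{\ell k}(X_j)-\int fY_{\ell k}\Big\}Y_{\ell k}\in\mathcal S_m.$$
Checking on the basis functions, we see that
$$\frac1n\sum_{j=1}^nu(X_j)=\int(f+Z)u,\qquad u\in\mathcal E_0\oplus\mathcal S_m.\tag{2.3}$$
Also, by (2.1),
$$E_f\|Z\|_2^2=\frac1n\sum_{\ell=1}^m\sum_k\operatorname{Var}_fY_{\ell k}(X_1)\le\frac Kn.\tag{2.4}$$

### 2.2. Relative entropy

For densities $f$ and $h$, the KL divergence is $D(f\|h)=\int f\log(f/h)$, with $0\log0=0$. We need two familiar consequences of $\log x\le x-1$. The first is
$$D(f\|h)=-2\int f\log\sqrt{h/f}\ \ge\ 2-2\int\sqrt{fh}=\big\|\sqrt f-\sqrt h\big\|_2^2\ \ge\ 0.\tag{2.5}$$
For the second, let $h$ be a bounded density, let $q$ be a function bounded away from zero and infinity, and put $\bar q=q/\int q$. Then
$$D(h\|\bar q)=\int h\log\frac hq+\log\int q\ \le\ \int\frac{h^2}q-2+\int q=\int\frac{(h-q)^2}q.\tag{2.6}$$

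## 3. ASYMPTOTIC RESULTS

We begin with the reflection inequality. It is deterministic and holds for all $m,n\ge1$.

**THEOREM 3.1.** *Let $f$ be a density with $B^{-1}\le f\le B$ for some $B\geq1$. For any sample such that $f+2Z\ge0$ on $S^{p-1}$, the MLE exists and*
$$D(f\|f_{\rm ml})\le D(f\|f_s)+D(f+2Z\|f_s)\qquad\text{for every }s\in\mathcal S_m.$$

For real $\nu>(p-1)/2$ and $M>0$, put
$$\mathcal F_\nu(M)=\{f:\ f\text{ is a positive density and }\|\log f\|_{H^\nu}\le1+M\},\qquad b_n=n^{-2\nu/(2\nu+p-1)}.$$
An estimator $\tilde f$ assigns a density $\tilde f_x$ to each sample $x$, with $\tilde f_x(\omega)$ jointly measurable. We set $D(f\|f_{\rm ml})=\infty$ when the MLE does not exist, so the next result includes its existence with probability tending to one.

**THEOREM 3.2.** *Let $\nu>(p-1)/2$, $M>0$ and $m\asymp n^{1/(2\nu+p-1)}$. Then*
$$\lim_{c\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F_\nu(M)}P_f\big(D(f\|f_{\rm ml})\ge cb_n\big)=0.$$

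**THEOREM 3.3.** *Let $\nu>(p-1)/2$ and $M>0$. For every sufficiently small $c>0$,*
$$\lim_{n\to\infty}\inf_{\tilde f}\sup_{f\in\mathcal F_\nu(M)}P_f\big(D(f\|\tilde f)\ge cb_n\big)=1,$$
*where the infimum is over all estimators.*

These two statements give the upper and lower bounds in the minimax sense defined by Huh *et al.* (2004, Section 3). Hence they yield the main result of that paper, its Theorems 3.2 and 3.3 and Corollary 3.1.

**COROLLARY 3.1.** *For $\nu>(p-1)/2$ and $M>0$, the optimal rate in probability for KL loss over $\mathcal F_\nu(M)$ is $n^{-2\nu/(2\nu+p-1)}$. The MLE with $m\asymp n^{1/(2\nu+p-1)}$ attains it.*

The lower bound uses only infinitely differentiable densities. The results therefore remain true if members of $\mathcal F_\nu(M)$ are also required to have continuous derivatives. The auxiliary theorem of Huh *et al.* (2004) on the information projection is bypassed: it is neither used nor reproved.

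## 4. PROOFS

In Sections 4.2 and 4.3 we take $m\asymp n^{1/(2\nu+p-1)}$ and write $r=(1+\lambda_m)^{-\nu/2}$. Since $2\nu>p-1$,
$$r^2\asymp\frac Kn\asymp b_n,\qquad Kr^2\asymp\frac{K^2}n\asymp n^{(p-1-2\nu)/(2\nu+p-1)}\to0.\tag{4.1}$$

### 4.1. Proof of Theorem 3.1

The function $f^*=f+2Z$ is a bounded density, because $f^*\ge0$ and $\int Z=0$. Since $f+f^*=2(f+Z)$, equation (2.3) with $u=\log f_s$ gives
$$J(s):=D(f\|f_s)+D(f^*\|f_s)=\int f\log f+\int f^*\log f^*-\frac2n\mathcal L(s).$$
Thus the maximizers of $\mathcal L$ are the minimizers of $J$. If $\hat s$ is one, then
$$D(f\|f_{\hat s})\le J(\hat s)\le J(s)\qquad\text{for every }s\in\mathcal S_m,$$
which is the asserted inequality.

It remains to see that a minimizer exists. Let $u=\log f_s$. From $|u|\le e^u-u$ and $\int f\log f\ge0$, we get
$$B^{-1}\|u\|_1\le\int f(e^u-u)\le B+D(f\|f_s)\le B+J(s).$$
As $s=u-\int u$, we have $\|s\|_1\le2\|u\|_1$. So $J(s)\to\infty$ as $\|s\|_1\to\infty$. Being continuous on the finite-dimensional space $\mathcal S_m$, the function $J$ attains its minimum. ∎

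### 4.2. Proof of Theorem 3.2

Let $f\in\mathcal F_\nu(M)$ and $g=\log f$. Let $g_m$ be the orthogonal projection of $g$ onto $\mathcal E_0\oplus\mathcal S_m$, and put $q=e^{g_m}$. Then $\bar q=q/\int q$ belongs to the model.

Both $g$ and $g_m$ have Sobolev norm at most $1+M$. By (2.2), $f$ and $q$ therefore take values in $[B^{-1},B]$, where $B=\exp\{C_\nu(1+M)\}$. The mean value theorem and the definition of the Sobolev norm give
$$\|f-q\|_2\le B\|g-g_m\|_2\le B(1+M)r.$$

On the event $A=\{\|Z\|_\infty\le1/(2B)\}$ we have $f+2Z\ge0$. Apply Theorem 3.1 with $f_s=\bar q$, and bound each of its two terms by (2.6). On $A$, the MLE exists and
$$D(f\|f_{\rm ml})\le B\|f-q\|_2^2+B\|f-q+2Z\|_2^2\le3B^3(1+M)^2r^2+8B\|Z\|_2^2.$$
By (2.2), (2.4) and Markov's inequality, $P_f(A^c)\le4B^2K\,E_f\|Z\|_2^2\le4B^2K^2/n$. A second use of Markov's inequality yields
$$P_f\big(D(f\|f_{\rm ml})\ge cb_n\big)\le\frac{4B^2K^2}n+\frac{3B^3(1+M)^2r^2+8BK/n}{c\,b_n}.$$
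The right side does not depend on $f$. By (4.1), its first term tends to zero and its second is at most a constant divided by $c$. ∎

### 4.3. Proof of Theorem 3.3

Let $\pi$ be the uniform distribution on the $K$-dimensional ball $\mathcal B=\{s\in\mathcal S_m:\|s\|_2\le r\}$. By (2.2) and (4.1), for large $n$ every $s\in\mathcal B$ satisfies $\|s\|_\infty\le\min(1/2,M)$. Moreover $\|s\|_{H^\nu}\le1$ by the choice of $r$, and $0\le\psi(s)\le\|s\|_\infty$ by Jensen's inequality. Hence, for $s\in\mathcal B$,
$$f_s\in\mathcal F_\nu(M),\qquad f_s\ge e^{-1}>\frac14,\qquad\int f_s^2\le\int e^{2s}\le1+4r^2.\tag{4.2}$$
The last step uses $\int s=0$ and $e^t\le1+t+t^2$ for $|t|\le1$.

Fix $\epsilon>0$ and any density $h$. Suppose that $s,s'\in\mathcal B$ and that $D(f_s\|h)$ and $D(f_{s'}\|h)$ are both less than $\epsilon^2r^2$. Then
$$\|s-s'\|_2\le\|\log f_s-\log f_{s'}\|_2\le4\big\|\sqrt{f_s}-\sqrt{f_{s'}}\big\|_2\le8\epsilon r.$$
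The first inequality holds because $s-s'$ is orthogonal to the constants, and the second because $f_s,f_{s'}\ge1/4$. The third follows from (2.5) and the triangle inequality through $\sqrt h$. All such $s$ thus lie in one ball of radius $8\epsilon r$, and comparing volumes gives
$$\pi\{s:D(f_s\|h)<\epsilon^2r^2\}\le(8\epsilon)^K.\tag{4.3}$$

Now let $\tilde f$ be any estimator. Let $G$ be the set of pairs $(s,x)\in\mathcal B\times(S^{p-1})^n$ with $D(f_s\|\tilde f_x)<\epsilon^2r^2$. We apply the Cauchy-Schwarz inequality, then (4.3) for each fixed $x$ and (4.2) for each fixed $s$:
$$
\begin{aligned}
\Big\{\int P_{f_s}\big(D(f_s\|\tilde f)<\epsilon^2r^2\big)\,d\pi(s)\Big\}^2
&=\Big\{\iint_G\ \prod_{j=1}^nf_s(x_j)\,dx\,d\pi(s)\Big\}^2\\
&\le\Big\{\iint_Gd\pi(s)\,dx\Big\}\int\Big(\int f_s^2\Big)^nd\pi(s)\\
&\le(8\epsilon)^Ke^{4nr^2}.
\end{aligned}
$$
By (4.1), $nr^2\le aK$ for a constant $a$. With $\epsilon=e^{-4a}/32$, the last bound is at most $4^{-K}$. Consequently
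$$\sup_{f\in\mathcal F_\nu(M)}P_f\big(D(f\|\tilde f)\ge\epsilon^2r^2\big)\ge1-2^{-K}$$
for all large $n$ and every estimator. Since $r^2\asymp b_n$ and $K\to\infty$, the theorem follows. ∎
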